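# The Exact Computational Price of Replacing Labeled Data with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Negative* (N) data can be replaced by *positive* (P) and *unlabeled* (U) data at little statistical cost. We determine the worst-case cost in running time, for this replacement and for every other replacement between samples from known mixtures of the classes. At sample sizes proportional to $n$, the exponent of the running time is $\sigma Dn$. Here $D$ extends the *unique information* of Bertschinger et al., and $\sigma$ is the exponent of circuit satisfiability, which equals 1 under the strong exponential time hypothesis. The upper bound is unconditional. The matching lower bound assumes subexponentially secure obfuscation and pseudorandom generators. For $\sigma=1$ and class-prior $\pi$, each missing N example multiplies the time by a factor that decreases to $1/(1-\pi)$ as U data are added.

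## 1. Introduction

PU learning obtains a binary classifier without N data by rewriting the risk in terms of P and U data (Elkan & Noto, 2008; du Plessis et al., 2014). Niu et al. (2016) asked when this is preferable to ordinary PN learning. They compared estimation error bounds and found that, with enough U data, either PU or NU learning nearly always has the better bound. Later work added variance-reducing combinations of the three samples (Sakai et al., 2017; Hirose et al., 2026) and sample complexity lower bounds (Mansouri & Ben-David, 2025).

The learners compared by Niu et al. are global minimizers of non-convex objectives, so their comparison leaves out the time needed to find them. Suppose that a fast algorithm learns from PN data. How much time can it take to do equally well from PU data, and how much of that time does more U data save?

We answer this question for any number of classes and any two *plans*, where a plan specifies how many examples are drawn from which mixtures of the classes. The answer is governed by a quantity $D(A\mid B)$, the *label deficit* of plan $B$ relative to plan $A$:

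- Every proper polynomial-time learner for $A$ can be converted into a learner for $B$ with time exponent $\sigma D(A\mid B)$. The added risk has the order of the usual estimation error bounds (Theorem 1).
- Under cryptographic assumptions, no smaller exponent is possible, even on a realizable task and even for slightly beating a constant classifier (Theorem 2).
- For PN learners converted to P, N and U data, the exponent has a closed form. It gives the computational value of one more U example and a rule for choosing between PU and NU learning (Comparisons 1–3).
- For two kinds of weak labels, $D$ is exactly the unique information of Bertschinger et al. (2014) (Comparison 4).

Statistical query algorithms transfer to noisy labels and to PU data with polynomial overhead (Kearns, 1998; Denis, 1998). Cryptographic constructions show that more data can save time (Decatur et al., 1999; Shalev-Shwartz et al., 2012) and that noise models can differ computationally (Blanc et al., 2025). Those results separate efficient from inefficient learning, whereas we identify the exponent as a function of the sample sizes. Unique information is known to vanish exactly under Blackwell's (1953) order and to bound the one-way secret key rate from above (Rauh et al., 2019). We know of no earlier operational problem whose exact answer is this quantity.

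Our upper bound develops the guess-and-check idea of Prange (1962) and Kearns & Li (1993). In the lower bound, hiding a satisfiability instance inside an obfuscated program follows Komargodski et al. (2014), and using obfuscation to obtain optimal exponents follows Ilango & Lombardi (2025). We also use a pseudorandom generator argument of Sahai & Waters (2014) and random tree codes from sequential decoding (Wozencraft, 1957). The new step is to encode a satisfying assignment in the *hidden classes of the training examples*, at rate $D$, in a way that a small circuit can decode.

Section 2 defines plans and learners, and Section 3 defines the label deficit. Section 4 states the main results. Section 5 contains the constructions and comparisons, and Section 6 the proofs.

## 2. Problem Settings

There are $K\ge2$ classes, with class-conditional distributions $p_1,\dots,p_K$ on $\{0,1\}^d$ and known positive rational class-priors $\pi_1,\dots,\pi_K$. The risk of a classifier $g$ is
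$$R(g)=\sum_y\pi_y\,p_y(g(X)\ne y).$$
The best constant classifier has risk $1-\pi_{\max}$, where $\pi_{\max}=\max_y\pi_y$.

A *plan* is a nonnegative rational matrix $A$ with $K$ columns and positive row sums $\alpha_1,\dots,\alpha_J$. At scale $n$, row $j$ supplies $\lfloor\alpha_jn\rfloor$ independent examples from
$$p_{A,j}=\frac1{\alpha_j}\sum_yA(j,y)\,p_y .$$
The learner sees which row supplied each example, but not its class. A second plan is denoted by $B$, with rows indexed by $i$, row sums $\beta_i$, and total $\beta=\sum_i\beta_i$.

For two classes with positive class-prior $\pi$, samples of P, N and U data whose sizes are proportional to $n$ form the plan
$$\frac1n\begin{pmatrix}n_+&0\\0&n_-\\ \pi n_{\rm u}&(1-\pi)n_{\rm u}\end{pmatrix}.$$
Deleting a row gives PN, PU or NU learning. A weak label $Z$ that is independent of $X$ given the class $Y$ gives the plan $A(z,y)=\Pr[Z=z,Y=y]$.

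A *task* specifies, for each $n$, a family $\mathcal F_n$ of tuples $(p_1,\dots,p_K)$ in dimension $d=\mathrm{poly}(n)$, and a class $\mathcal G_n$ of classifiers. As in Niu et al. (2016), we control $\mathcal G_n$ by its Rademacher complexity. Let $C_n$ be such that
$$\mathfrak R_{h,q}\big(\{\mathbf 1[g(\cdot)\ne y]:g\in\mathcal G_n\}\big)\le C_n/\sqrt h \tag{1}$$
for every class $y$, sample size $h$ and distribution $q$.

A *learner* is a uniform randomized random-access algorithm that receives $1^n$ and the samples, and outputs a circuit. It is *proper* if this circuit computes a member of $\mathcal G_n$ whenever all its examples lie in the supports of one tuple in $\mathcal F_n$. Plans and class-priors are held fixed as $n\to\infty$.

## 3. The Label Deficit

### 3.1. Estimating the risk

Call $B$ *identifiable* if it has rank $K$. Then there are rational weights $W_{yi}$ with $\pi_yp_y=\sum_iW_{yi}\,p_{B,i}$, and hence
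$$R(g)=\sum_{y,i}W_{yi}\,p_{B,i}(g(X)\ne y).$$
For PU data this is the familiar rewritten risk. Replace each probability by its frequency in a sample of size $\Omega(n)$, and call the result $\widehat R(g)$. Symmetrization and (1) give
$$\mathbb E\sup_{g\in\mathcal G_n}|\widehat R(g)-R(g)|=O\big((C_n+1)/\sqrt n\big). \tag{2}$$
Thus all identifiable plans have estimation error bounds of the same order.

### 3.2. Sorting one plan into another

Someone who could see the classes might sort the examples of $B$ into piles $1,\dots,J$ that imitate the rows of $A$, discarding the rest into pile $0$. Let $Q(i,j,y)\ge0$ be the amount of class $y$ moved from row $i$ to pile $j$. The constraints are
$$\sum_{j=0}^JQ(i,j,y)=B(i,y),\qquad \sum_iQ(i,j,y)=A(j,y)\quad(j\ge1). \tag{3}$$
They can be met exactly when each column sum of $B$ is at least that of $A$. In this case we say that $B$ *covers* $A$.

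For a nonnegative vector $w$ with sum $|w|$, let $\varphi(w)=|w|\ln|w|-\sum_yw_y\ln w_y$, where $0\ln0=0$. Define
$$\mathcal I(Q)=\sum_i\Big[\varphi\Big(\sum_{j=0}^JQ(i,j,\cdot)\Big)-\sum_{j=0}^J\varphi\big(Q(i,j,\cdot)\big)\Big].$$
This function is continuous and homogeneous of degree one. If $Q$ sums to one, it is the conditional mutual information between pile and class, given the row. The *label deficit* is
$$D(A\mid B)=\min\{\mathcal I(Q):Q\ge0\text{ satisfies }(3)\}. \tag{4}$$
It vanishes exactly when the sorting can be done without looking at the classes.

Let $D_\eta$ be the minimum when each equality in (3) may be violated by at most $\eta$. Compactness and continuity imply
$$D_\eta\to D(A\mid B)\quad\text{as }\eta\to0. \tag{5}$$

### 3.3. On the computational assumptions

Let $\sigma\in[0,1]$ be the infimum of all $a$ with the following property: for every $k$, a bounded-error randomized algorithm decides satisfiability of circuits with $\kappa$ inputs and at most $\kappa^k$ gates in time $O(2^{a\kappa})$. The randomized exponential time hypothesis implies $\sigma>0$, and its strong form (SETH) implies $\sigma=1$ (see Impagliazzo & Paturi, 2001). Our theorems hold whatever the value of $\sigma$.

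Only the lower bound needs the following assumption.

**Assumption 1.** There are a constant $\zeta>0$, a polynomial-time map $\mathrm{PRG}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$, and a randomized polynomial-time algorithm $\mathrm{iO}(1^\lambda,\cdot)$ that maps each circuit to an equivalent circuit. For large $\lambda$, circuits of size $2^{\lambda^\zeta}$ have advantage at most $2^{-\lambda^\zeta}$ in distinguishing

1. the image of a uniform string under $\mathrm{PRG}$ from a uniform string;
2. the obfuscations of two equivalent circuits of the same size, this size being bounded by any fixed polynomial in $\lambda$.

These are a subexponentially secure pseudorandom generator and indistinguishability obfuscator. Jain et al. (2021) construct the latter from subexponential versions of well-studied assumptions.

## 4. Main Results

Let $B$ cover $A$, and write $D=D(A\mid B)$. The parameter $\delta$ below is rational.

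**Theorem 1 (Main result 1).** *Let $B$ be identifiable and $\delta>0$. Take any task and any proper polynomial-time learner for $A$, with output $\hat g_A$. Then there is a learner for $(1+\delta)B$ that runs in time $O(e^{(\sigma D+\delta)n})$ and whose output $\hat g_B$ satisfies, uniformly over $\mathcal F_n$,*
$$\mathbb E R(\hat g_B)\le\mathbb E R(\hat g_A)+O\big((C_n+1)/\sqrt n\big).$$

**Theorem 2 (Main result 2).** *Suppose Assumption 1 holds, and let $0<\delta<\sigma D$. There are $\delta'>0$ and a task with $C_n=1$ such that:*

1. *For every tuple in $\mathcal F_n$, some member of $\mathcal G_n$ has risk zero.*
2. *A proper polynomial-time learner for $A$ has expected risk $O(1/n)$ throughout $\mathcal F_n$.*
3. *For any $\gamma>0$, no learner for $(1+\delta')B$, proper or not, runs in time $O(e^{(\sigma D-\delta)n})$ and has expected risk at most $1-\pi_{\max}-\gamma$ throughout $\mathcal F_n$ for all large $n$.*

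Theorem 1 needs only an arbitrarily small surplus of data, and Theorem 2 tolerates a small surplus. Together they show that the worst-case exponent is exactly $\sigma D$. The factor $\sigma$ is the same for all plans, so when it is positive, plans are compared through $D$ alone.

The obstacle in Theorem 2 is purely computational. If $B$ is identifiable, (2) shows that the global minimizer of the rewritten risk has expected risk $O(1/\sqrt n)$ on that same task.

For a concrete case, assume SETH and $\pi=1/2$, keep the P data, and replace $n_-$ N examples by $n_{\rm u}$ U examples. Comparison 1 gives the following worst-case times, up to an arbitrarily small change in the exponent.

| $n_{\rm u}/n_-$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|
| time | $4^{n_-}$ | $(64/27)^{n_-}$ | $\to2^{n_-}$ |

## 5. Technical Details: Constructions and Comparisons

### 5.1. Converting a learner

Fix a minimizer $Q$ in (4) and a small rational $\varepsilon>0$. Conditional probabilities such as $Q(j\mid i,y)$ refer to the distribution $Q/\beta$. Choose distributions $r(\cdot\mid i)$ with dyadic entries such that $r(j\mid i)\ge e^{-\varepsilon}Q(j\mid i)$. Put
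$$N=\lceil(1+\varepsilon)\beta n\rceil,\qquad\Lambda=N(D/\beta+2\varepsilon).$$

Let $S$ consist of $N$ independent pairs $(i_t,x_t)$, where $i_t=i$ with probability $\beta_i/\beta$ and $x_t\sim p_{B,i_t}$. This is the artificial joint distribution behind the single-expectation estimators of Niu et al. (2016).

A *blind run* sends each $x_t$ to a pile $j_t\sim r(\cdot\mid i_t)$. It then runs the learner for $A$ on the first $\lfloor\alpha_jn\rfloor$ examples of each pile $j\ge1$, and aborts if a pile is too small. Let $\omega$ be all the coins of the run and $g_{S,\omega}$ its output. An aborted run is assigned risk 1.

**Lemma 3.** *There is a random variable $\mu$, determined by $S$ and the hidden classes of its examples, such that $\mathbb E\mu\le\mathbb E R(\hat g_A)+O(1/n)$ and*
$$\Pr_\omega[R(g_{S,\omega})\le\mu]\ge e^{-\Lambda}/n .$$

The converted learner uses a satisfiability algorithm to search for a good blind run.

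### 5.2. The hard task

Using (5), fix a rational $\eta>0$ with $D_{2\eta}\ge D-\delta/4$. Fix a rational $\delta'>0$ with $\delta'\max_{i,y}B(i,y)\le\eta$, and write $B'=(1+\delta')B$. For a sufficiently large constant $C_0$, let
$$m=\lceil C_0\ln n\rceil,\qquad L=\lfloor n/m\rfloor,\qquad\lambda=n^{\lceil2/\zeta\rceil}.$$
Assumption 1 then applies to distinguishers of size $2^{n^2}$. From now on $n$ is large.

Take a set of *tickets* divided into $L$ blocks of $Kn^3$ tickets each. A labeling $c$ of the tickets is *balanced* if each block contains $n^3$ tickets of each class. Every ticket $v$ has a password $\tau_v\in\{0,1\}^\lambda$ and a lock $z_v=\mathrm{PRG}(\tau_v)$.

A *sorting* is a map $f$ from tickets to $\{0,\dots,J\}$. Its support is $\{v:f(v)\ne0\}$. We say that block $l$ *passes* for $f$ under $c$ if, for all $j\ge1$ and all $y$,
$$\Big|\#\{v\text{ in block }l:f(v)=j,\ c(v)=y\}-mA(j,y)\Big|\le\eta m. \tag{6}$$

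The circuit $\mathrm{Gate}[c,z]$ receives a sorting and a proposed password for each ticket in its support. It outputs the table of $c$ if $\mathrm{PRG}$ maps each proposed password to the corresponding lock and all blocks pass. Otherwise it outputs $\bot$. We pad this circuit to a polynomial size fixed in the proof of Theorem 2.

A member of $\mathcal F_n$ is specified by a balanced $c$, passwords $\tau$, and a possible output $P$ of $\mathrm{iO}(1^\lambda,\mathrm{Gate}[c,z])$. Its distribution $p_y$ is uniform on the examples
$$x=(P,v,\tau_v)\quad\text{with }c(v)=y,$$
written with a fixed length. The gate accepts some input, so $P$ determines $c$. Let $g_P$ output $c(v)$ on strings of the form $(P,v,\cdot)$ and class 1 elsewhere. The class $\mathcal G_n$ consists of all $g_P$ and the constant classifier 1.

**Lemma 4.** *This task has $C_n=1$ and satisfies statements 1 and 2 of Theorem 2.*

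### 5.3. Hiding an assignment in the classes

A *draw* consists of a uniformly random balanced $c$, the tickets of a training sample for $B'$, and the ticket $v_*$ of a test example whose class $y_*=c(v_*)$ follows the class-prior. These tickets are called *seen*. The training tickets supplied by row $i$ that lie in block $l$ form *group* $(l,i)$.

The draw is *typical* if no ticket is drawn twice and each group $(l,i)$ contains, for each $y$, within $\eta m$ of $mB'(i,y)$ tickets of class $y$. Fix a typical draw. Let $\Gamma_l$ be the set of permutations that map each group of block $l$ to itself and fix all other tickets.

**Lemma 5.** *Let $f$ be supported on the seen tickets, and let $\rho$ be uniform on $\Gamma_l$. Then block $l$ passes for $f$ under $c\circ\rho$ with probability at most $m^{O(1)}e^{-m(D-\delta/4)}$.*

Choose a rational $b_0$ with $D-\delta/2\le b_0\ln2\le D-\delta/3$, and set $b=\lfloor b_0m\rfloor$. Consider the $2^b$-ary tree of depth $L$, whose leaves are the strings in $\{0,1\}^{bL}$. It has $2^{O(n)}$ nodes, which we encode as distinct elements of the field of size $2^{n^2}$.

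Let $H$ be a uniformly random polynomial of degree less than $n^2$ over this field. To a node $w$ at depth $l\ge1$, assign the permutation $\rho_w\in\Gamma_l$ whose index is $H(w)$, read as an integer modulo $|\Gamma_l|$. Any $n^2$ of these permutations are independent. Since $|\Gamma_l|\le(O(m))!\le2^n$, each is within total variation distance $2^{-n}$ of uniform.

A leaf $s$ defines a labeling $c_s$: on block $l$ it equals $c\circ\rho_w$, where $w$ is the node at depth $l$ on the path to $s$. For a sorting $f$, a node $w$ at depth $l\ge1$ *passes* if block $l$ passes under $c\circ\rho_w$. It *survives* if it and all its non-root ancestors pass. Thus a leaf $s$ survives exactly when all blocks pass under $c_s$.

**Lemma 6.** *With probability $1-o(1)$ over $H$, every sorting supported on the seen tickets has fewer than $n^2$ surviving nodes.*

Given a circuit $\Phi$ with $bL$ inputs, define a circuit $\mathrm{Search}[\Phi]$ with the same inputs and outputs as the gate:

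1. Output $\bot$ unless $f$ is supported on the seen tickets and the proposed passwords match their locks.
2. List the surviving nodes level by level, by testing the children of the nodes already found. Output $\bot$ if the list reaches length $n^2$.
3. If a surviving leaf $s$ satisfies $\Phi$, output $c_s$ for the first such leaf. Otherwise output $\bot$.

Since $2^b=n^{O(1)}$, this circuit has size polynomial in $n$ and the size of $\Phi$. It can be built without knowing a satisfying assignment.

Now fix a learner for $B'$ with a time limit $e^{O(n)}$. A *trial* on $\Phi$ generates a draw, and fails if the draw is not typical. Otherwise it generates $H$ and uniform passwords, and lets $P$ be an obfuscation of $\mathrm{Search}[\Phi]$, padded to the size of the gate. It runs the learner on the resulting training examples. The trial *succeeds* if the output maps $(P,v_*,\tau_{v_*})$ to $y_*$.

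**Lemma 7.** *Suppose that $\mathrm{Search}[\Phi]$ fits within the padded size and that the learner has expected risk at most $1-\pi_{\max}-\gamma$ throughout $\mathcal F_n$. If $\Phi$ has exactly one satisfying assignment, a trial succeeds with probability at least $\pi_{\max}+\gamma-o(1)$. If $\Phi$ has none, it succeeds with probability at most $\pi_{\max}+o(1)$. Both error terms are uniform in $\Phi$.*

### 5.4. Comparisons

**Comparison 1 (PN data against P, N and U data).** Let $A$ have sizes $(n_+,n_-)$ and let $B$ have sizes $(n'_+,n'_-,n_{\rm u})$. The numbers of missing labeled examples are $r_\pm=\max\{n_\pm-n'_\pm,0\}$. Plan $B$ covers $A$ when $r_+\le\pi n_{\rm u}$ and $r_-\le(1-\pi)n_{\rm u}$, and then
$$nD=\varphi\big(\pi n_{\rm u},(1-\pi)n_{\rm u}\big)-\varphi\big(\pi n_{\rm u}-r_+,(1-\pi)n_{\rm u}-r_-\big). \tag{7}$$
Indeed, $\varphi$ vanishes on vectors with one nonzero entry, so only the U row and its discarded part contribute to $\mathcal I$. Since $\partial\varphi/\partial w_y=\ln(|w|/w_y)\ge0$, it is best to discard as much of that row as possible. Hence exactly $r_+$ positives and $r_-$ negatives are taken from it. □

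**Comparison 2 (The value of more U data).** Let $\pi'=(\pi n_{\rm u}-r_+)/(n_{\rm u}-r_+-r_-)$ be the positive fraction of the discarded U data. Differentiating (7) gives
$$\frac{\partial(nD)}{\partial n_{\rm u}}=-\mathrm{KL}(\pi\,\|\,\pi'),$$
where KL is the binary Kullback–Leibler divergence. More U data therefore strictly reduce the deficit, unless the missing labels are in the ratio $\pi:(1-\pi)$. The gain is bounded, because the formula for $\partial\varphi/\partial w_y$ also gives
$$\lim_{n_{\rm u}\to\infty}nD=r_+\ln\frac1\pi+r_-\ln\frac1{1-\pi}. \tag{8}$$
□

**Comparison 3 (PU against NU).** By (8), with plentiful U data, giving up the N sample has deficit $n_-\ln\frac1{1-\pi}$, while giving up the P sample has deficit $n_+\ln\frac1\pi$. PU learning has the smaller deficit exactly when
$$\frac{n_+}{n_-}>\frac{\ln(1-\pi)}{\ln\pi}.$$
The statistical rule of Niu et al. (2016) has the threshold $\pi^2/(1-\pi)^2$ instead. At $\pi=0.1$, our threshold is about $0.046$ and theirs is about $0.012$. Between these values, the estimation error bound favors PU learning and the worst-case running time favors NU learning. □

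**Comparison 4 (Two weak labels).** Let $A$ and $B$ be the plans of weak labels $Z$ and $Z'$ for the same $Y$. Their column sums agree, so nothing is discarded, and
$$D=\min I(Y;Z\mid Z'),$$
where the minimum is over joint laws with the given marginals for $(Y,Z)$ and $(Y,Z')$. This is the definition of unique information in Bertschinger et al. (2014).

The chain rule gives $I(Y;Z\mid Z')=I(Y;Z)-I(Y;Z')+I(Y;Z'\mid Z)$. If $Z'$ is a garbling of $Z$, the last term can be made zero, so $D$ is the mutual information that was lost. For example, with two equally likely classes, raising the label noise rate from $\nu$ to $\nu'<1/2$ has deficit $h_2(\nu')-h_2(\nu)$, where $h_2$ is the binary entropy in nats.

In general, mutual information does not determine the cost. Marking half of the positives, or half of the negatives, gives the plans
$$A=\begin{pmatrix}1/4&0\\1/4&1/2\end{pmatrix},\qquad B=\begin{pmatrix}0&1/4\\1/2&1/4\end{pmatrix}.$$
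They carry the same mutual information about $Y$. Yet (3) has a single solution, and the deficit in either direction is $\varphi(\frac12,\frac14)-\varphi(\frac14,\frac14)=\frac34\ln3-\ln2>0$. □

## 6. Proofs

**Proof of Lemma 3.** Let $y_t$ be the hidden class of $x_t$. The pairs $(i_t,y_t)$ are independent with law $B/\beta$, and $x_t\sim p_{y_t}$.

Consider an *informed run*, which draws $j_t$ from $Q(\cdot\mid i_t,y_t)$ and otherwise acts like a blind run. The triples $(i_t,j_t,y_t)$ are then independent with law $Q/\beta$. Given $j_1,\dots,j_N$, the examples are independent, and by (3) those in pile $j\ge1$ have law $p_{A,j}$. This pile has expected size at least $(1+\varepsilon)\alpha_jn$. So the informed run aborts with probability $e^{-\Omega(n)}$, and given that it does not abort, its output is distributed as $\hat g_A$.

The log-likelihood ratio of the informed choices to the blind choices is
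$$\ell=\sum_{t=1}^N\ln\frac{Q(j_t\mid i_t,y_t)}{r(j_t\mid i_t)} .$$
In the informed run, its terms are independent and bounded, with mean at most $D/\beta+\varepsilon$. Hoeffding's inequality gives $\Pr[\ell>\Lambda]=e^{-\Omega(n)}$.

Let $V$ be the risk of the informed run if $\ell\le\Lambda$, and let $V=1$ otherwise. Define
$$\mu=\mathbb E\big[V\mid(i_t,x_t,y_t)_{t\le N}\big]+1/n.$$
The bound on $\mathbb E\mu$ follows.

Now condition on $(i_t,x_t,y_t)_{t\le N}$. If $\mu\ge1$, the second claim is trivial. If $\mu<1$, Markov's inequality gives
$$\Pr[V\le\mu]\ge1-\frac{\mu-1/n}{\mu}\ge\frac1n .$$
On this event $\ell\le\Lambda$ and the risk is at most $\mu$. Each outcome in it is therefore at least $e^{-\Lambda}$ times as likely in the blind run as in the informed run. □

**Proof of Theorem 1.** Take $\varepsilon\le\delta/3$. From row $i$, reserve $\lfloor\varepsilon\beta_in\rfloor$ examples for computing $\widehat R$, and use $\lfloor(1+2\varepsilon)\beta_in\rfloor$ others as a supply. Generate $S$ by drawing the indices $i_t$ and taking the next unused example of row $i_t$. A supply runs out with probability $e^{-\Omega(n)}$, so up to this error $S$ has the law required by Lemma 3.

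Let $\kappa=\log_2(n^2e^\Lambda)+O(\varepsilon n)$ be an integer with $2^\kappa\ge n^2e^\Lambda$; the slack allows a rational approximation of $D$. Note that $\kappa=\Theta(n)$. Choose a uniformly random affine map $s\mapsto\omega(s)$ over $\mathbb F_2$ from $\{0,1\}^\kappa$ to coin strings. Its values are uniform and pairwise independent.

By Lemma 3, the expected number of seeds $s$ with $R(g_{S,\omega(s)})\le\mu$ is at least $n$. By Chebyshev's inequality, such a seed exists with probability at least $1-1/n$.

A circuit of size $\mathrm{poly}(\kappa)$ maps $s$ to $\widehat R(g_{S,\omega(s)})$ or reports an abort. Using polynomially many satisfiability tests, first on the value and then on the bits of $s$, find a non-aborting seed with the smallest value. Repeat the tests to make their total error probability at most $1/n$. Output the corresponding classifier, or a constant if all seeds abort.

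All candidates belong to $\mathcal G_n$, since the original learner is proper. Hence
$$\mathbb E R(\hat g_B)\le\mathbb E\mu+2\,\mathbb E\sup_{g\in\mathcal G_n}|\widehat R(g)-R(g)|+O(1/n),$$
and (2) and Lemma 3 give the risk bound. The running time is
$$\mathrm{poly}(n)\,2^{(\sigma+\varepsilon)\kappa}=\mathrm{poly}(n)\,e^{(\sigma D+O(\varepsilon))n},$$
which is $O(e^{(\sigma D+\delta)n})$ for small enough $\varepsilon$. □

**Proof of Lemma 4.** The classifier $g_P$ has risk zero on the corresponding tuple.

To check (1), fix $y$ and points $x_1,\dots,x_h$. The function $\mathbf 1[g_P\ne y]$ differs from the constant $\mathbf 1[1\ne y]$ by plus or minus the indicator of a set $T_P$, and the sets $T_P$ are disjoint. For Rademacher signs $\xi_t$, the Rademacher complexity is therefore at most
$$\frac1h\,\mathbb E\Big[\sum_P\Big(\sum_{t:\,x_t\in T_P}\xi_t\Big)^2\Big]^{1/2}\le\frac1{\sqrt h}.$$

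The learner for $A$ sets $f(v)=j$ if ticket $v$ first occurs in row $j$, and $f(v)=0$ if it does not occur. It runs $P$ on $f$ and the observed passwords. If it receives a table, it outputs $g_P$. Otherwise it outputs the constant 1. This learner is proper and runs in polynomial time.

There are $O(n)$ examples, and each ticket has probability at most $1/(Ln^3)$ on each draw. So a ticket repeats with probability $O(1/n)$. The number of examples from row $j$ that have class $y$ and lie in block $l$ is binomial, with mean $mA(j,y)+o(m)$. By Bernstein's inequality, it violates (6) with probability $e^{-\Omega(m)}$, which is at most $n^{-2}$ when $C_0$ is large. A union bound shows that the learner outputs $g_P$ with probability $1-O(1/n)$. □

The same calculation for $B'$, with $C_0$ large enough for both plans, shows that a draw is typical with probability $1-O(1/n)$.

**Proof of Lemma 5.** Let $M(i,j,y)$ count the tickets of group $(l,i)$ with $f(v)=j$ and $c(\rho(v))=y$. The sums of $M$ over $j$ are fixed by the draw, and its sums over $y$ are fixed by $f$.

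Write $\binom{|w|}{w}$ for a multinomial coefficient, and put $M_{ij}=M(i,j,\cdot)$ and $M_i=\sum_jM_{ij}$. The classes are arranged uniformly within each group, independently across groups. So a given admissible array $M$ has probability
$$\prod_i\frac{\prod_{j}\binom{|M_{ij}|}{M_{ij}}}{\binom{|M_i|}{M_i}}\le m^{O(1)}e^{-\mathcal I(M)}.$$
Here we used $|M_i|=O(m)$ and the bounds
$$(|w|+1)^{-K}e^{\varphi(w)}\le\binom{|w|}{w}\le e^{\varphi(w)}$$
(Cover & Thomas, 2006, Theorem 11.1.3).

By typicality and the choice of $\delta'$, the array $M/m$ meets the first constraint of (3) within $2\eta$. If the block passes, it meets the second within $\eta+1/m\le2\eta$, where $1/m$ accounts for the test ticket. In that case homogeneity gives
$$\mathcal I(M)\ge mD_{2\eta}\ge m(D-\delta/4).$$
Summing over the $m^{O(1)}$ possible arrays proves the lemma. □

**Proof of Lemma 6.** Fix $f$, and write $q=2^b$ and $t=n^2$. By Lemma 5, each node passes with probability at most
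$$\theta=m^{O(1)}e^{-m(D-\delta/4)}+2^{-n}.$$
Since $q\le e^{m(D-\delta/3)}=n^{O(1)}$, we have $eq\theta\le1/2$ for large $n$.

If at least $t$ nodes survive, some subtree containing the root has exactly $t$ other nodes, all of which pass. Such a subtree is determined by listing, for each of its nodes in breadth-first order, which children are present. The number of these subtrees is therefore at most
$$\binom{q(t+1)}{t}\le e\,(eq)^t.$$
The permutations at any $t$ nodes are independent. Thus at least $t$ nodes survive with probability at most $e(eq\theta)^t\le e\,2^{-n^2}$.

There are only $(J+1)^{O(n)}$ sortings supported on the seen tickets, so a union bound completes the proof. □

**Proof of Lemma 7.** Every experiment below can be carried out by a circuit of size $e^{O(n)}\le2^{n^2}$, so Assumption 1 applies.

Suppose that $s$ is the only satisfying assignment. We pass from ordinary learning to a trial through four experiments. Each fails on an atypical draw and otherwise tests the learner's prediction at $v_*$.

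*Experiment 1: $P$ obfuscates $\mathrm{Gate}[c,z]$.* The learner is run on a random member of $\mathcal F_n$. It succeeds with probability at least $\pi_{\max}+\gamma-o(1)$.

*Experiment 2: $P$ obfuscates $\mathrm{Gate}[c_s,z]$.* The joint probability of a balanced $c$, training tickets $v_t$ from rows $i_t$, and test ticket $v_*$ is proportional to
$$\pi_{c(v_*)}\prod_tB'(i_t,c(v_t)).$$
Fix distinct tickets and fix $H$. The permutations $\rho_w$ depend only on these. Hence $c\mapsto c_s$ is a bijection of the balanced labelings that only permutes classes within groups. It preserves the displayed product, typicality and $c(v_*)$. The success probability is therefore unchanged.

*Experiment 3: the locks of unseen tickets are replaced by uniform strings.* The passwords of these tickets are used nowhere else. Replacing the polynomially many locks one at a time changes the success probability by $o(1)$, by the security of $\mathrm{PRG}$.

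*Experiment 4: $P$ obfuscates $\mathrm{Search}[\Phi]$.* A uniform lock lies in the range of $\mathrm{PRG}$ with probability at most $2^{-\lambda}$. So with probability $1-o(1)$, no unseen lock has a password and the conclusion of Lemma 6 holds.

On this event, the circuits of Experiments 3 and 4 are equivalent. Both reject if the sorting uses an unseen ticket or a wrong password. On any other input, both output $c_s$ if the leaf $s$ survives, and $\bot$ if it does not. Fix all randomness other than that of the obfuscator and the learner. The security of $\mathrm{iO}$ then shows that the success probability changes by $o(1)$. Experiment 4 is a trial, which proves the first claim.

Now suppose that $\Phi$ is unsatisfiable. Then $\mathrm{Search}[\Phi]$ always outputs $\bot$. At a cost of $o(1)$, replace it by a fixed circuit of the same size that always outputs $\bot$, and drop the typicality check. The training data and the test input now depend on the draw only through its sequence of tickets.

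Condition on the classes of all examples, including $y_*$. Since $c$ is balanced, their blocks are independent and uniform. The law of $c$ is invariant under permutations within blocks. So, given the blocks and given that no ticket repeats, the tickets are uniform among sequences of distinct tickets in those blocks. Repetitions have probability $o(1)$ whatever the classes are.

The ticket sequence is thus within total variation distance $o(1)$ of an independent uniform sequence, for every value of $y_*$. Hence the prediction equals $y_*$ with probability at most $\pi_{\max}+o(1)$. □

**Proof of Theorem 2.** Since $\sigma\le1$,
$$a:=\frac{\sigma D-\delta}{D-\delta/2}<\sigma .$$
Fix $a'\in(a,\sigma)$. By the definition of $\sigma$, there is a $k$ such that satisfiability of circuits with $\kappa$ inputs and $\kappa^k$ gates has no bounded-error algorithm running in time $O(2^{a'\kappa})$. Choose the padded size of the gate to accommodate $\mathrm{Search}[\Phi]$ for all $\Phi$ with at most $n^{k+3}$ gates. This completes the definition of the task, and Lemma 4 gives statements 1 and 2.

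Suppose that a learner violates statement 3, and stop it whenever it exceeds its time bound. We decide the satisfiability problem above.

Valiant & Vazirani (1986) give a randomized polynomial-time transformation of circuits that adds $O(\kappa^2)$ gates and no inputs. It preserves unsatisfiability, and it leaves a satisfiable circuit with exactly one satisfying assignment with probability $\Omega(1/\kappa)$. Apply it $O(\kappa)$ times to the given circuit.

Take the least $n$ with $bL\ge\kappa$. Since $bL/n\to b_0$, we have $n=\Theta(\kappa)$ and
$$n\le(1+o(1))\frac{\kappa\ln2}{D-\delta/2}.$$
Extend each transformed circuit to $bL$ inputs by requiring the new inputs to be zero. For large $\kappa$, the result has at most $n^{k+3}$ gates.

Run $O(\kappa/\gamma^2)$ independent trials on each extended circuit. Answer "satisfiable" if, for one of them, the fraction of successes exceeds $\pi_{\max}+\gamma/2$. By Lemma 7 and Hoeffding's inequality, the answer is correct with probability at least $2/3$ for large $\kappa$.

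A trial takes time $\mathrm{poly}(n)\,e^{(\sigma D-\delta)n}$. This includes evaluating the learner's output, which takes time nearly linear in its size. The total time is at most $2^{(a+o(1))\kappa}=O(2^{a'\kappa})$, contradicting the choice of $k$. □

## 7. Conclusions

We have determined, under Assumption 1, the worst-case exponent of the time needed to replace one collection of weakly supervised samples by another. It is the label deficit multiplied by the exponent of circuit satisfiability. In PU learning, additional U data lower the deficit along the curve (7), but never below $\ln\frac1{1-\pi}$ per missing N example.

The result concerns worst-case tasks and sample sizes in fixed proportions. The hard task is artificial, and its fast learner is tailored to a particular family of distributions. Whether the same exponent is forced for distribution-free learners, or under assumptions weaker than obfuscation, remains open.
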